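# Exact conditions and optimal rates for design-based inference in split-plot experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based inference for split-plot experiments rests on the central limit theorem of Zhao and Ding (2022), which assumes many whole-plots, restricts their sizes, and bounds fourth moments. We strengthen it in two ways. First, assuming only that the assignment probabilities stay away from zero, we give a necessary and sufficient condition for the asymptotic Normality of the Horvitz–Thompson estimator. The number of whole-plots may be fixed or diverging, and their sizes are arbitrary. The condition extends to the Hajek and covariate-adjusted estimators when an explicit linearization error vanishes. Second, we prove a Berry–Esseen bound with a universal constant for least-squares estimators studentized by their cluster-robust standard errors. With $W$ whole-plots and $J$ covariates it gives the rate $J/\sqrt W$ under moment conditions, and we show that this rate is optimal. It also yields a finite-sample coverage bound that needs no lower bound on the true variance.

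**Keywords.** Berry–Esseen bound; cluster-robust standard error; covariate adjustment; potential outcome; randomization inference.

## 1. Introduction

A split-plot experiment randomizes one factor across groups of units, called whole-plots, and a second factor across the sub-plots within each group. A design-based analysis holds the potential outcomes fixed and uses only these two randomizations. Its confidence intervals depend on a Normal approximation, so we need to know when the approximation holds and how accurate it is.

Zhao and Ding (2022, Theorem 4.1) proved the asymptotic Normality of the Horvitz–Thompson and Hajek estimators, using a martingale theorem of Ohlsson (1989). Jiang, Imai and Malani (2023) gave a parallel result for two-stage experiments, Shi, Zhao and Liu (2022) treated rerandomization, and Chauvet and Vallée (2020) studied two-stage surveys. These works give sufficient conditions with a diverging number of groups. For simple random sampling, by contrast, Hájek (1960) found an exact condition. Our first contribution is an exact condition for split-plot randomization. One of its three parts concerns the conditional variance and has no counterpart in one-stage designs.

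Error bounds are known for linear statistics divided by their true standard deviations. Chen and Fang (2015) covered permutation sums with independent random entries, which include the Horvitz–Thompson estimator here. Shi and Ding (2022) covered experiments with many treatment levels, and Tian, Yang and Ding (2025) covered stratified permutations. In practice, however, one divides a nonlinear estimator by an estimated standard error. For studentized statistics, Bloznelis (1999) treated the mean of a simple random sample, Mirakhmedov, Jammalamadaka and Ekström (2015) gave formal expansions for two-stage samples, and Kuchibhotla, Rinaldo and Wasserman (2020) treated least squares with independent observations. Our second contribution is an optimal-order bound for the cluster-robust $t$-statistic under split-plot randomization. To our knowledge, the bound is new even for the estimator of Lin (2013) in completely randomized experiments.

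The proofs borrow Hájek's coupling, Cramér's decomposition theorem, and the bound of Chen and Fang (2015). Truncating at a level that depends on the threshold comes from the literature on Student's statistic (see Bentkus and Götze, 1996; Shao, 2005). Controlling a remainder by a concentration inequality with random width is the strategy of Chen and Shao (2007). The new ingredients are a lemma on Normal mixtures of randomization distributions (Lemma S5) and a weighted concentration inequality for two-stage randomization (Lemma S6). All proofs are in the Supplementary Material below.

We write $\Phi$ and $\phi$ for the standard Normal distribution function and density, $\rightsquigarrow$ for convergence in distribution, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The letter $C$ denotes a constant that may change between lines and is universal unless it carries subscripts.

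## 2. Setting

### 2.1. Split-plot randomization and causal estimands

There are $N$ sub-plots, indexed by $ws$ for $w=1,\dots,W$ and $s=1,\dots,M_w$. Factors A and B each have at least two levels, indexed by $a$ and $b$. The assignment has two stages.

(I) The vector $A=(A_1,\dots,A_W)$ is uniform over the arrangements with $W_a\ge1$ whole-plots at level $a$.

(II) Independently of $A$ and across $w$, the vector $B_w=(B_{ws})_{s=1}^{M_w}$ is uniform over the arrangements with $M_{wb}\ge1$ sub-plots at level $b$.

Let $p_a=W_a/W$, $q_{wb}=M_{wb}/M_w$ and $\alpha_w=WM_w/N$. Sub-plot $ws$ has a fixed potential outcome $Y_{ws}(z)$ for each treatment $z=(ab)$. It receives $Z_{ws}=(A_wB_{ws})$ and reveals $Y_{ws}=Y_{ws}(Z_{ws})$. The estimand is $\tau=\sum_zg_z\bar Y(z)$, where $\bar Y(z)=N^{-1}\sum_{ws}Y_{ws}(z)$ and $g$ is a given vector.

Limits are taken along an arbitrary sequence of experiments, in which the design, the potential outcomes and $g$ may all change. We use the following condition only where stated.

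**Condition 1.** For some fixed $\epsilon>0$, all $p_a$ and all $q_{wb}$ are at least $\epsilon$.

### 2.2. Horvitz–Thompson and Hajek estimators

For $z=(ab)$, let
$$
\hat Y_{\rm ht}(z)=\sum_{ws:Z_{ws}=z}\frac{Y_{ws}}{Np_aq_{wb}},\qquad
\hat Y_{\rm haj}(z)=\frac{\hat Y_{\rm ht}(z)}{W_a^{-1}\sum_{w:A_w=a}\alpha_w},
$$
and let $\hat\tau_*=\sum_zg_z\hat Y_*(z)$ for $*={\rm ht},{\rm haj}$. For fixed numbers $y_{ws}(z)$, call
$$
S=\sum_w\xi_w,\qquad \xi_w=\sum_sy_{ws}(Z_{ws})\tag{1}
$$
a *linear statistic*. The unbiased estimator $\hat\tau_{\rm ht}$ is the linear statistic with $y_{ws}(ab)=g_{ab}Y_{ws}(ab)/(Np_aq_{wb})$.

## 3. An exact condition for asymptotic Normality

### 3.1. Finite-sample moments

Given an array $f_i(j)$ with $n$ units $i$ and labels $j$ in proportions $p_j$, its *doubly centered* version is
$$
f_i^\circ(j)=f_i(j)-\sum_{j'}p_{j'}f_i(j')-\frac1n\sum_{i'}f_{i'}(j)+\frac1n\sum_{i',j'}p_{j'}f_{i'}(j').
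$$
For fixed $(w,a)$, let $r_{ws}(ab)$ be the doubly centered version of $y_{ws}(ab)$ in $(s,b)$, with proportions $q_{wb}$. Given $A_w=a$, the mean and variance of $\xi_w$ are
$$
\mu_w(a)=\sum_{s,b}q_{wb}y_{ws}(ab),\qquad V_w(a)=\frac{M_w}{M_w-1}\sum_{s,b}q_{wb}r_{ws}^2(ab).
$$
Let $\mu_w^\circ(a)$ and $V_w^\circ(a)$ be their doubly centered versions in $(w,a)$. By Lemma S1,
$$
\sigma^2={\rm var}(S)=\frac W{W-1}\sum_{w,a}p_a\mu_w^\circ(a)^2+\sum_{w,a}p_aV_w(a).\tag{2}
$$
Assume $\sigma>0$, and define
$$
\delta_1=\max_{w,a}\frac{|\mu_w^\circ(a)|}{\sigma},\qquad
\delta_2=\max_{w,s,a,b}\frac{|r_{ws}(ab)|}{\sigma},\qquad
\delta_3=\max_{w,a}\frac{|V_w^\circ(a)|}{\sigma^2}.
$$
Up to a factor of four, $\delta_1$ and $\delta_3$ are the largest standardized changes in $E(S\mid A)$ and ${\rm var}(S\mid A)$ caused by exchanging the levels of two whole-plots. Likewise, $\delta_2$ measures the largest change in $S$ caused by exchanging the levels of two sub-plots in one whole-plot.

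### 3.2. Necessity and sufficiency

**Theorem 3.1.** *Under Condition 1, any sequence of linear statistics with $\sigma>0$ satisfies*
$$
\frac{S-E(S)}{\sigma}\rightsquigarrow\mathcal N(0,1)\qquad\text{if and only if}\qquad\delta_1+\delta_2+\delta_3\to0 .
$$
*In particular, this is the exact condition for $(\hat\tau_{\rm ht}-\tau)/\sigma\rightsquigarrow\mathcal N(0,1)$.*

Of the five parts of Condition 2 in Zhao and Ding (2022), Theorem 3.1 keeps only the bounds on the assignment probabilities. It does not require $W\to\infty$, and one whole-plot may carry all the variance. Because $g$ may vary along the sequence, the Cramér–Wold device gives the corresponding criterion for standardized vectors.

**Example 1.** Take a $2^2$ design with $W$ fixed, $W_0=W_1$, $M_w=M$ and $q_{wb}=1/2$. Let $Y_{ws}(ab)=\theta_w(a)+\beta_{ab}+\varepsilon_{ws}$, with $\sum_s\varepsilon_{ws}=0$ and arbitrary $\theta_w(a)$. For the main effect of B and for the interaction, $\delta_1=\delta_3=0$. These estimators are therefore asymptotically Normal exactly when $\max_{ws}\varepsilon_{ws}^2/\sum_{ws}\varepsilon_{ws}^2\to0$.

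**Example 2.** Take a $2^2$ design with $q_{wb}=1/2$ and $M_1\to\infty$. Let $Y_{1s}(z)=(-1)^s$, with all other outcomes zero. For the main effect of B, we have $\delta_1=0$, $\delta_2\to0$ and $V_1(a)\propto p_a^{-2}$. Under Condition 1, the estimator is asymptotically Normal exactly when $p_1\to1/2$. Thus $\delta_3$ matters even with bounded outcomes and no treatment effects.

**Remark 1.** Necessity fails without Condition 1. Let only whole-plot 1 contribute, with $M_{11}=1$, $y_{1s}(a0)=0$ and $y_{1s}(a1)=\Phi^{-1}\{s/(M_1+1)\}$. As $M_1\to\infty$, the statistic is asymptotically Normal while $\delta_2\to\infty$.

## 4. Regression-based inference

### 4.1. Least-squares estimators and cluster-robust variances

Zhao and Ding (2022) proposed two fitting schemes.

- The "wls" scheme regresses $Y_{ws}$ on the treatment indicators with weights $(Np_{A_w}q_{wB_{ws}})^{-1}$.
- The "ag" scheme regresses $\alpha_w\hat Y_{wb}$ on the treatment indicators over the pairs $(w,b)$, with equal weights $1/W$. Here $\hat Y_{wb}$ is the mean outcome at level $b$ in whole-plot $w$.

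Either regression may include covariates $x_{ws}\in\mathbb R^J$ with $\sum_{ws}x_{ws}=0$, additively or fully interacted with the treatments. Under "ag", the covariates are aggregated in the same way as the outcome.

In any such fit, whole-plot $w$ supplies a design matrix $D_w$, a weight matrix $\Pi_w$ and a response vector $Y_w$. Let $G_w=D_w^{\rm T}\Pi_wD_w$, $u_w=D_w^{\rm T}\Pi_wY_w$ and $\hat G=\sum_wG_w$. For a fixed vector $c$, the estimator and its cluster-robust variance are
$$
\tilde\beta=\hat G^{-1}\sum_wu_w,\qquad\tilde\tau=c^{\rm T}\tilde\beta,\qquad
\tilde v=\sum_w\{c^{\rm T}\hat G^{-1}(u_w-G_w\tilde\beta)\}^2 .
$$
Assume that $G=E(\hat G)$ is invertible, and define
$$
\beta=G^{-1}\sum_wE(u_w),\qquad\psi_w=u_w-G_w\beta,\qquad\xi_w=c^{\rm T}G^{-1}\psi_w .
$$
Write $\tau=c^{\rm T}\beta$, $S=\sum_w\xi_w$, $\sigma^2={\rm var}(S)$ and $v=\sum_wE(\xi_w^2)$. Then $E(S)=0$, and $\sigma^2\le vW/(W-1)$ by (S1) below. We measure the nonlinearity of the fit by
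$$
\kappa=\sum_wE\|G^{-1/2}G_wG^{-1/2}\|_F^2,\quad
\eta_1^2=\sum_wE\|G^{-1/2}G_wG^{-1}c\|^2,\quad
\eta_2^2=\sum_wE\|G^{-1/2}\psi_w\|^2 .
$$
Proposition 1 connects this notation with Section 2.

**Proposition 1.** *Use the "wls" or "ag" scheme, with $c$ equal to $g$ on the treatment indicators and zero elsewhere.*

*(i) We have $c^{\rm T}\beta=\sum_zg_z\bar Y(z)$, and $\xi_w$ has the form (1) with $y_{ws}(ab)=g_{ab}e_{ws}(ab)/(Np_aq_{wb})$, where*
$$
e_{ws}(z)=\begin{cases}Y_{ws}(z)-\bar Y(z)-x_{ws}^{\rm T}\gamma_z&\text{under wls},\\ Y_{ws}(z)-\bar Y(z)/\alpha_w-x_{ws}^{\rm T}\gamma_z&\text{under ag},\end{cases}
$$
*and $\gamma_z$ is the slope in $\beta$ for treatment $z$. Moreover, $\sum_w\mu_w(a)=0$ for every $a$.*

*(ii) Without covariates, $\tilde\tau=\hat\tau_{\rm haj}$ under "wls" and $\tilde\tau=\hat\tau_{\rm ht}$ under "ag". The same $(\tilde\tau,\tau,\tilde v,\xi_w)$ then arise from another choice of $(G_w,u_w,c)$ with $\eta_2^2=v$ and $\eta_1^2=\kappa=\kappa_*$, where*
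$$
\kappa_{\rm ht}=\frac1W\sum_a\frac1{p_a},\qquad\kappa_{\rm haj}=\sum_w\Big(\frac{M_w}N\Big)^2\sum_a\frac1{p_a}.
$$

### 4.2. Finite-sample accuracy of the $t$-statistic

Let $T=(\tilde\tau-\tau)/\tilde v^{1/2}$. We set any undefined statistic to zero; the upper bounds hold under any other convention too. Define
$$
L=\sum_wE\min\Big(\frac{\xi_w^2}{\sigma^2},\frac{|\xi_w|^3}{\sigma^3}\Big),\qquad
\Delta_0=\kappa+\frac{\eta_1\eta_2}{\sigma},\qquad\Delta=L+\Delta_0 .
$$

**Theorem 4.1.** *Let the positive semi-definite matrix $G_w$ and the vector $u_w$ be arbitrary functions of $(A_w,B_w)$, with $G$ invertible and $\sigma>0$. Under any split-plot randomization,*
$$
\sup_t\Big|\mathbb P\Big(\frac{\tilde\tau-\tau}{\sigma}\le t\Big)-\Phi(t)\Big|
+\sup_t\Big|\mathbb P(T\le t)-\Phi\Big(\frac{t\,v^{1/2}}{\sigma}\Big)\Big|\le C\Delta .\tag{3}
$$

The constant does not depend on the assignment probabilities, the whole-plot sizes, the numbers of levels, or the number of regressors. The factor $v^{1/2}/\sigma$ reflects the usual conservativeness of the cluster-robust variance. The proof uses only the independence of the $B_w$ from each other and from $A$, so it also covers cluster-randomized and completely randomized experiments.

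**Corollary 1.** *For $\hat\tau_*$ with $*={\rm ht},{\rm haj}$, the left side of (3) is at most $C\{L+(\kappa_*v)^{1/2}/\sigma\}$. Under Condition 1, $L\le C_\epsilon\sigma^{-3}\sum_w\{E(\xi_w^2)\}^{3/2}$.*

Under Condition 2 of Zhao and Ding (2022), we have $\kappa_*=O(W^{-1})$, $v=O(W^{-1})$ and $\max_wE(\xi_w^2)=o(W^{-1})$. Corollary 1 therefore recovers their central limit theorem, now with an error bound, for every contrast with $\lim W\sigma^2>0$.

The true variance can be far smaller than $v$, and $\Delta$ may then be large. The coverage guarantee does not suffer from this.

**Corollary 2.** *Let $v>0$, allow $\sigma=0$, and let $\bar\Delta$ be $\Delta$ with $v^{1/2}$ in place of $\sigma$. For each $t>0$, the interval $\tilde\tau\pm t\tilde v^{1/2}$ is well defined and covers $\tau$ with probability at least $1-2\Phi(-t)-C_t\bar\Delta$.*

### 4.3. The optimal rate under covariate adjustment

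**Condition 2.** We have $J\ge1$ and $N^{-1}\sum_{ws}x_{ws}x_{ws}^{\rm T}=I_J$. For a constant $K$, we have $\|g\|\le K$, $\max_w\alpha_w\le K$, $W\sigma^2\ge1/K$, and for all $z$,
$$
\frac1N\sum_{ws}\|x_{ws}\|^4\le KJ^2,\qquad
\frac1N\sum_{ws}\big\{|e_{ws}(z)|^3+J^{-1}\|x_{ws}\|^2e_{ws}^2(z)\big\}\le K .
$$

**Proposition 2.** *(i) Under Conditions 1 and 2, the left side of (3) is at most $C_{\epsilon,K}J/\sqrt W$ for the additive and fully-interacted "wls" regressions.*

*(ii) Let $1\le J\le\sqrt W$, with $W$ a multiple of $4J$. There is a $2^2$ experiment satisfying Conditions 1 and 2 with $\epsilon=1/2$ and $K=4$ in which the fully-interacted "wls" regression has*
$$
\mathbb P(T\le0)-\Phi(0)\ge C^{-1}J/\sqrt W .
$$

The rate is thus optimal in both $W$ and $J$. In particular, the approximation for the fully-interacted regression is uniformly valid when $J=o(\sqrt W)$, and this range cannot be widened. This agrees with the order of the bias that Lei and Ding (2021) identified under complete randomization.

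### 4.4. Exact conditions for the regression estimators

**Theorem 4.2.** *Consider the regressions in Proposition 1 under Condition 1, and suppose that $\Delta_0\to0$.*

*(i) We have $(\tilde\tau-\tau)/\sigma\rightsquigarrow\mathcal N(0,1)$ if and only if $\delta_1+\delta_2+\delta_3\to0$, where the $\delta$'s are computed from the $y_{ws}(z)$ in Proposition 1.*

*(ii) Suppose also that $v=O(\sigma^2)$. Then $(\tilde\tau-\tau)/\sigma\rightsquigarrow\mathcal N(0,1)$ and $\tilde v/v\to1$ in probability hold together if and only if*
$$
\max_w{\rm var}(\xi_w)/\sigma^2\to0 .
$$

Part (ii) is an analog of Raikov's (1938) link between the central limit theorem and the stability of sums of squares. Without covariates, $\Delta_0$ may be computed from Proposition 1(ii). For the Hajek estimator with $v=O(\sigma^2)$, the requirement $\Delta_0\to0$ then reduces to $\max_wM_w/N\to0$. The conditions of Zhao and Ding (2022) force $\max_wM_w/N=o(W^{-1/2})$.

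## 5. Discussion

Asymptotic Normality and consistent variance estimation require different things of a split-plot experiment. Normality can survive a dominant whole-plot or a fixed number of whole-plots. In the setting of Theorem 4.2(ii), the two properties hold together exactly when each whole-plot has a vanishing share of the variance.

We have not characterized the Normality of the Hajek and covariate-adjusted estimators when $\Delta_0$ does not vanish. Our error bounds concern one contrast at a time, and their constants are not suited to numerical use with few whole-plots.

---

# Supplementary Material

Section S1 collects the tools. Sections S2 and S3 prove the results of Sections 3 and 4, respectively.

## S1. Preliminaries

### S1.1. Notation

A *two-stage scheme* on $n\ge2$ units starts from a fixed list of labels $\ell_1,\dots,\ell_n$, in which label $a$ has proportion $p_a$. It sets $A_i=\ell_{\pi(i)}$ for a uniform permutation $\pi$, and draws finitely valued $B_1,\dots,B_n$ independently of each other and of $\pi$. Write $\omega_i=(A_i,B_i)$. Given some of the $\omega_i$, the remaining units again form a two-stage scheme.

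An *additive statistic* is a sum $F=\sum_if_i$ with $f_i=f_i(\omega_i)$. It is a *one-stage sum* if each $f_i$ depends only on $A_i$. For real $F$, let
$$
\mu_i(a)=Ef_i(a,B_i),\qquad f_i^\circ=f_i-\mu_i(A_i)+\mu_i^\circ(A_i),\qquad\|f\|_p=\Big(\sum_iE|f_i|^p\Big)^{1/p},
$$
and let $\|f\|_\infty$ be the largest possible value of any $|f_i|$. Then $F-EF=\sum_if_i^\circ$. Averaging over $B_i$, over labels or over units does not increase these norms, so $\|f^\circ\|_p\le4\|f\|_p$.

### S1.2. Established lemmas

**Lemma S1** (Chen and Fang, 2015, Theorem 1.1). *A real additive statistic satisfies*
$$
{\rm var}(F)=\sum_{i,a}p_a{\rm var}\{f_i(a,B_i)\}+\frac n{n-1}\sum_{i,a}p_a\mu_i^\circ(a)^2 .
$$
*If ${\rm var}(F)>0$, then*
$$
\sup_t\Big|\mathbb P\Big(\frac{F-EF}{{\rm var}(F)^{1/2}}\le t\Big)-\Phi(t)\Big|\le\frac{451\,\|f^\circ\|_3^3}{{\rm var}(F)^{3/2}} .
$$

This is their theorem for the array of independent variables whose $(i,j)$ entry is distributed as $f_i^\circ(\ell_j,B_i)$. The variance formula gives
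$$
\|f^\circ\|_2^2\le{\rm var}(F)\le\frac n{n-1}\|f^\circ\|_2^2\le\frac n{n-1}\sum_i{\rm var}(f_i)\le2\|f\|_2^2 .\tag{S1}
$$
Double centering is an orthogonal projection, so polarization gives
$$
{\rm cov}(F,F')=\sum_iE\Big[\Big\{f_i-\mu_i(A_i)+\frac n{n-1}\mu_i^\circ(A_i)\Big\}f_i'\Big].
$$
By Hölder's inequality,
$$
|{\rm cov}(F,F')|\le10\,\|f\|_p\|f'\|_{p'}\qquad(1/p+1/p'=1).\tag{S2}
$$

**Lemma S2** (Cramér, 1936). *If the sum of two independent random variables is Normal, then each is Normal, possibly with variance zero.*

The next two lemmas are standard. We prove the versions we need.

**Lemma S3.** *A one-stage sum with $|f_i|\le c_i$ satisfies $E(F-EF)^4\le C(\sum_ic_i^2)^2$.*

*Proof.* Order the units so that $c_1\ge c_2\ge\cdots$, and reveal the labels in this order. Given the past, the conditional laws under $A_i=a$ and $A_i=a'$ can be coupled by exchanging unit $i$ with a uniformly chosen later unit labeled $a'$. This changes $F$ by at most $4c_i$. The $i$th Doob martingale difference therefore has conditional range at most $4c_i$. Hoeffding's lemma gives $Ee^{t(F-EF)}\le\exp(2t^2\sum_ic_i^2)$, and the moment bound follows. ∎

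Let $e_w(a)=\sum_sr_{ws}(aB_{ws})$, so that $\xi_w=\mu_w(A_w)+e_w(A_w)$ in (1). Under Condition 1, $\sum_s\max_br_{ws}^2(ab)\le V_w(a)/\epsilon$. Lemma S3 and $p_a\ge\epsilon$ then give, for any constant $m$,
$$
E\{e_w^4(a)\}\le C_\epsilon V_w^2(a),\qquad E(\xi_w-m)^4\le C_\epsilon\{E(\xi_w-m)^2\}^2 .\tag{S3}
$$

**Lemma S4** (after Hájek, 1960). *Suppose all $p_a\ge\epsilon$. There are i.i.d. labels $A_i'$ with law $(p_a)$ such that $(A,A')$ is independent of the $B_i$ and $\mathbb P(A_i\ne A_i')\le C_\epsilon n^{-1/2}$. If $\sum_i\mu_i(a)=0$ for all $a$, then*
$$
E\Big\{\sum_if_i(A_i,B_i)-\sum_if_i(A_i',B_i)\Big\}^2\le C_\epsilon n^{-1/2}\|f\|_2^2 .
$$

*Proof.* Sort the list $\ell$, let $\ell'$ be an independent sorted list of $n$ i.i.d. labels, and put $A_i'=\ell'_{\pi(i)}$. The number $d$ of positions where the lists differ is at most the sum over labels of the absolute differences in cumulative counts. Hence $E(d)\le\sqrt n/(2\epsilon)$, and $\mathbb P(A_i\ne A_i')=E(d)/n$.

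Given $\ell'$, the displayed difference is an additive statistic for the labels $(\ell_j,\ell_j')$. It has mean zero, and by (S1) its variance is at most $8d\|f\|_2^2/(n\epsilon)$. ∎

## S2. The exact condition for asymptotic Normality

### S2.1. A new lemma

**Lemma S5.** *Fix integers $K$ and $m$. For $k=1,\dots,K$, let $F_k$ be a sequence of random variables with bounded second moments. Suppose each equals a constant $\nu_k$ plus $m$ independent one-stage sums with doubly centered entries and label proportions at least $\epsilon$. Let the weights $\pi_k$ sum to one and stay bounded away from zero.*

*If the mixture of the laws of the $F_k$ with these weights converges to $\mathcal N(0,\varsigma^2)$, where $\varsigma\ge0$, then for every $k$ we have $\nu_k\to0$ and ${\rm var}(F_k)\to\varsigma^2$, and the largest absolute entry in $F_k$ tends to zero.*

*Proof.* It suffices to prove the conclusion along a further subsequence of any subsequence, so we pass to subsequences freely.

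**Limits of one-stage sums.** Consider one of the one-stage sums, with entries $r_i(b)$ and $c_i=\max_b|r_i(b)|$. We may assume that the label set is fixed and the proportions converge. By (S1), $\sum_ic_i^2$ is bounded. We claim that, along a subsequence, the sum converges in law to $\gamma Z+U$, where $\gamma\ge0$, $Z$ is standard Normal, and $U$ is independent of $Z$ with
$$
E(U)=0,\qquad0\le\log Ee^{tU}=o(t^2)\quad(|t|\to\infty).\tag{S4}
$$
We also claim that $U=0$ almost surely only if $\max_ic_i\to0$.

If the number of units stays bounded, take it constant and let the entries converge. The limit is a bounded one-stage sum $U$ with ${\rm var}(U)\ge\epsilon\lim\max_ic_i^2$. Both claims hold with $\gamma=0$.

If the number of units diverges, Lemma S4 lets us use i.i.d. labels, so the terms become independent with mean zero. Order the units so that $c_1\ge c_2\ge\cdots$. By a diagonal argument, assume that $r_i(b)\to r_i^\infty(b)$ and $c_i\to c_i^\infty$ for each fixed $i$. Then $\sum_i(c_i^\infty)^2<\infty$. Let $U=\sum_ir_i^\infty(B_i^\infty)$, where the $B_i^\infty$ are i.i.d. with the limiting proportions.

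Choose $j\to\infty$ so slowly that the sum of the first $j$ terms converges in law to $U$. The remaining terms are independent of these and bounded by $c_j=O(j^{-1/2})$. By Lindeberg's theorem, their sum converges along a subsequence to some $\mathcal N(0,\gamma^2)$. Jensen's inequality, Hoeffding's lemma and dominated convergence give
$$
0\le\log Ee^{tU}\le\sum_i\min\{|t|c_i^\infty,\ t^2(c_i^\infty)^2/2\}=o(t^2).
$$
Finally, ${\rm var}(U)\ge\epsilon(c_1^\infty)^2$. This proves both claims, and they carry over to the total of $m$ independent one-stage sums.

**The mixture.** We may now assume that $\pi_k\to\pi_k^\infty>0$, $\nu_k\to\nu_k^\infty$ and $F_k\rightsquigarrow\nu_k^\infty+\gamma_kZ+U_k$. The limiting mixture is $\mathcal N(0,\varsigma^2)$, so
$$
\sum_k\pi_k^\infty e^{t^2\gamma_k^2/2}\,Ee^{t(\nu_k^\infty+U_k)}=e^{t^2\varsigma^2/2}\qquad(t\in\mathbb R).
$$
Take logarithms, divide by $t^2$ and let $t\to\infty$. By (S4), $\max_k\gamma_k=\varsigma$.

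For a $k$ with $\gamma_k=\varsigma$, the identity gives $Ee^{t(\nu_k^\infty+U_k)}\le1/\pi_k^\infty$ for all real $t$. This forces $\nu_k^\infty+U_k=0$ almost surely, so $\nu_k^\infty=0$ and $U_k=0$. This component is exactly $\mathcal N(0,\varsigma^2)$. Subtract it from both sides, renormalize, and repeat.

Hence $\nu_k^\infty=0$, $U_k=0$ and $\gamma_k=\varsigma$ for every $k$. The variances converge because Lemma S3 bounds the fourth moments. ∎

### S2.2. Proof of Theorem 3.1

Scale so that $\sigma=1$, and let $\zeta_w(a)=\mu_w^\circ(a)+e_w(a)$. Then $S-ES=\sum_w\zeta_w(A_w)$. By (2), $\sum_wE\zeta_w^2(A_w)\le1$ and $\sum_w\max_aV_w(a)\le1/\epsilon$. Let $V(A)=\sum_wV_w(A_w)$.

**Sufficiency.** Fix $t$ and $\rho>0$. For any arrangement $(a_w)$, independence gives
$$
\Big|Ee^{it\sum_we_w(a_w)}-e^{-t^2\sum_wV_w(a_w)/2}\Big|\le\sum_w\Big|Ee^{ite_w(a_w)}-e^{-t^2V_w(a_w)/2}\Big| .
$$
By Taylor expansion and (S3), the $w$th term is at most $C_\epsilon|t|^3V_w(a_w)^{3/2}$. The terms with $V_w(a_w)\le\rho^2$ therefore total at most $C_\epsilon|t|^3\rho$.

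There are at most $1/(\epsilon\rho^2)$ other terms. In each, the variance lies in $[\rho^2,1/\epsilon]$, and Lemma S1 bounds the Kolmogorov distance to the matching Normal law by $451\delta_2/\rho$. These terms tend to zero uniformly. Since $\rho$ is arbitrary, the left side tends to zero uniformly over arrangements.

Next, Lemma S1 gives
$$
{\rm var}\{V(A)\}\le2\delta_3\sum_{w,a}p_a|V_w^\circ(a)|\le8\delta_3\to0 .
$$
Therefore
$$
Ee^{it(S-ES)}=e^{-t^2EV(A)/2}\,Ee^{it\sum_w\mu_w^\circ(A_w)}+o(1).
$$
The sum $\sum_w\mu_w^\circ(A_w)$ has mean zero and variance $\sigma_1^2=1-EV(A)$. Its characteristic function is $e^{-t^2\sigma_1^2/2}+o(1)$. This is immediate along subsequences with $\sigma_1\to0$, and it follows from the bound $451\delta_1/\sigma_1$ of Lemma S1 along subsequences with $\sigma_1$ bounded away from zero. Hence $Ee^{it(S-ES)}\to e^{-t^2/2}$.

**Necessity.** By passing to subsequences, we may assume that the levels of A are fixed, and that either $W$ and the $W_a$ are constant or $W\to\infty$.

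*Constant $W$.* The law of $S-ES$ is the uniform mixture, over the finitely many arrangements $(a_w)$, of the laws of $\sum_w\zeta_w(a_w)$. Lemma S5 shows that every arrangement satisfies
$$
\sum_w\mu_w^\circ(a_w)\to0,\qquad\sum_wV_w(a_w)\to1,\qquad\max_{w,s,b}|r_{ws}(a_wb)|\to0 .
$$
Each pair $(w,a)$ occurs in some arrangement, so $\delta_2\to0$. The variances of $\sum_w\mu_w^\circ(A_w)$ and $V(A)$ also tend to zero. By Lemma S1 they are at least $\epsilon\delta_1^2$ and $\epsilon\delta_3^2$, respectively.

*Diverging $W$.* By Lemma S4, $\sum_w\zeta_w(A_w')\rightsquigarrow\mathcal N(0,1)$. These summands are independent, with mean zero and total variance at most one.

Pick any one whole-plot $w$ in each experiment of the sequence. Along a subsequence, both $\zeta_w(A_w')$ and the sum of the other terms converge in law. By Lemma S2 and uniform integrability, the first limit is $\mathcal N(0,\varsigma^2)$ for some $\varsigma\ge0$. The law of $\zeta_w(A_w')$ is the mixture of the laws of $\zeta_w(a)$ with weights $p_a$. Lemma S5 gives, for every $a$,
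$$
\mu_w^\circ(a)\to0,\qquad V_w(a)\to\varsigma^2,\qquad\max_{s,b}|r_{ws}(ab)|\to0 .\tag{S5}
$$
The whole-plots and the initial subsequence were arbitrary. Hence $\delta_1\to0$, $\delta_2\to0$ and $\delta_3\le2\max_{w,a,a'}|V_w(a)-V_w(a')|\to0$. ∎

## S3. Regression-based inference

### S3.1. New lemmas

**Lemma S6.** *In a two-stage scheme on $W$ units, let $F=\sum_w(f_w-Ef_w)$ with $\|f\|_\infty\le2$ and $1/2\le{\rm var}(F)\le2$. Let $H=\sum_wh_w$ be a vector-valued additive statistic with $E(H)=0$, and let $\Lambda=\sum_w\lambda_w$ be an additive statistic with $\lambda_w\ge0$. With $\theta=\sum_wE\|h_w\|^2+E(\Lambda)$,*
$$
\sup_t\mathbb P\big\{|F-t|\le\|H\|^2+(1+F^2)\Lambda\big\}\le C(\|f\|_3^3+\theta).
$$

*Proof.* Replace $f$ by $f^\circ$, which multiplies $\|f\|_3^3$ by at most 64. Then $F=\sum_wf_w$, $\|f\|_\infty\le8$ and $1/4\le\|f\|_2^2\le2$. Hölder's inequality gives $\|f\|_3^3\ge W^{-1/2}/8$, so we may assume $W\ge4$.

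**Step 1: the mean of the width.** Fix $w$ and a possible value $(a,b)$ of $\omega_w$. Starting from an unconditional draw, reset $B_w$ to $b$. If $A_w\ne a$, exchange the label of $w$ with that of a uniformly chosen unit labeled $a$. By symmetry among the other labels, the result has the conditional law given $\omega_w=(a,b)$.

At most two summands change, so $F$ changes by at most 32. Thus $E(F^2\mid\omega_w)\le C$, and
$$
E\{(1+F^2)\Lambda\}=\sum_wE\{\lambda_wE(1+F^2\mid\omega_w)\}\le CE(\Lambda).\tag{S6}
$$
Let $R=\|H\|^2+(1+F^2)\Lambda$. By (S1), (S6) and Markov's inequality, $\mathbb P(R>1)\le C\theta$.

**Step 2: a random split.** Independently of the scheme, split the units uniformly into two parts of sizes $\lfloor W/2\rfloor$ and $\lceil W/2\rceil$. For a part $I$ and any additive statistic $X=\sum_wX_w$, write $X_I=\sum_{w\in I}X_w$. Given the $\omega_w$, this is a one-stage sum in the split, with mean $|I|X/W$. Applying (S1) to its conditional variance and to its conditional mean gives
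$$
E\|X_I-EX_I\|^2\le4\sum_wE\|X_w\|^2 .\tag{S7}
$$
If $|F-t|\le R\le1$, then $1+F^2\le3(1+t^2)$. Hence, for at least one of the two parts,
$$
|F-t|\le R_I:=\min\{1,\ 4\|H_I\|^2+6(1+t^2)\Lambda_I\}.
$$
It remains to bound $\mathbb P(|F-t|\le R_I)$ for either part $I$. Let $\mathcal F$ be generated by $I$ and $(\omega_w)_{w\in I}$. Then $R_I$ is $\mathcal F$-measurable. Let $\nu=E(F\mid\mathcal F)$ and $\varsigma^2={\rm var}(F\mid\mathcal F)$.

**Step 3: the other part retains variance.** Let $I'$ be the complement of $I$, of size $m\ge W/3$. The sets $I'$ and $J'=\pi(I')$ are independent uniform subsets of size $m$. The array $\mu_{wj}=Ef_w(\ell_j,B_w)$ has zero row and column sums. Lemma S1 and the two-way decomposition of a sum of squares give $\varsigma^2\ge U_0-U_1-U_2$, where
$$
U_0=E\Big(\sum_{w\in I'}f_w^2\,\Big|\,\mathcal F\Big),\qquad
U_1=\sum_{w\in I'}\Big(\frac1m\sum_{j\in J'}\mu_{wj}\Big)^2,\qquad
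U_2=\sum_{j\in J'}\Big(\frac1m\sum_{w\in I'}\mu_{wj}\Big)^2 .
$$
We have $E(U_0)=(m/W)\|f\|_2^2\ge1/12$. By (S7), ${\rm var}(U_0)\le4\|f\|_4^4\le32\|f\|_3^3$. The variance formula for a simple random sample gives $E(U_1+U_2)\le2\|f\|_2^2/W\le C\|f\|_3^3$. By the inequalities of Chebyshev and Markov,
$$
\mathbb P(\varsigma^2<1/24)\le C\|f\|_3^3 .
$$

**Step 4: conditional Normal approximation.** Suppose $\varsigma^2\ge1/24$. The $\mathcal N(\nu,\varsigma^2)$ density at $x$ is at most $C$, and also at most $C(1+\nu^2+\varsigma^2)/(1+x^2)$. For $|x-t|\le1$ we have $1+t^2\le3(1+x^2)$. Applying Lemma S1 to the units in $I'$ gives
$$
\mathbb P(|F-t|\le R_I\mid\mathcal F)\le C\Big\{\sum_{w\in I'}E(|f_w|^3\mid\mathcal F)+\|H_I\|^2+\Lambda_IE(1+F^2\mid\mathcal F)\Big\}.
$$
By (S6) and (S7), the right side has mean at most $C(\|f\|_3^3+\theta)$. Adding the exceptional probabilities from Steps 1 and 3 completes the proof. ∎

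**Lemma S7.** *Let $v>0$, $Q=\sum_w\xi_w^2$ and $\theta_0=\kappa+\eta_1\eta_2$. There are $H$ and $\Lambda$ as in Lemma S6 with $\theta\le4\theta_0$, and an event $\mathcal E_0$ with $\mathbb P(\mathcal E_0^c)\le C\theta_0$, on which $\hat G$ is invertible and*
$$
|\tilde\tau-\tau-S|\le2\|H\|^2,\qquad|\tilde v^{1/2}-Q^{1/2}|\le8\|H\|\Lambda^{1/2}.
$$

*Proof.* For any $\rho>0$, replace $(G_w,u_w,c)$ by
$$
(G^{-1/2}G_wG^{-1/2},\ \rho^{-1}G^{-1/2}u_w,\ \rho\,G^{-1/2}c).
$$
This leaves $\tilde\tau$, $\tau$, $\tilde v$, $\xi_w$ and $\theta_0$ unchanged. Since $v>0$ implies $\eta_1,\eta_2>0$, we may assume $G=I$ and $\eta_1=\eta_2$.

Let $H$ stack $H_1=\sum_w(G_w-EG_w)c$ and $H_2=\sum_w\psi_w$, and let
$$
\Lambda=\sum_w\big(\|G_wc\|^2+\|\psi_w\|^2+\|G_w\|_F^2\big),\qquad
\mathcal E_0=\{\|\hat G-I\|_F\le1/2,\ \|H\|\le1\}.
$$
Then $E(H)=0$ and $\theta\le4\theta_0$. The bound on $\mathbb P(\mathcal E_0^c)$ follows from (S1) and Markov's inequality.

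On $\mathcal E_0$, the vectors $k=\hat G^{-1}c-c=-\hat G^{-1}H_1$ and $l=\tilde\beta-\beta=\hat G^{-1}H_2$ have norms at most $2\|H\|\le2$. The first bound follows from $\tilde\tau-\tau-S=k^{\rm T}H_2$. The $w$th term of $\tilde v$ is the square of
$$
(c+k)^{\rm T}(\psi_w-G_wl)=\xi_w+k^{\rm T}\psi_w-c^{\rm T}G_wl-k^{\rm T}G_wl .
$$
The triangle inequality in $\mathbb R^W$ gives
$$
|\tilde v^{1/2}-Q^{1/2}|\le(\|k\|+\|l\|+\|k\|\|l\|)\Lambda^{1/2}\le8\|H\|\Lambda^{1/2}.\qquad∎
$$

### S3.2. Proofs of the main results

*Proof of Theorem 4.1.* Scale the $u_w$ so that $\sigma=1$. Then $v\ge1/2$ and $\theta_0=\Delta_0$. We may assume that $\Delta$ is below a small universal constant. We first prove
$$
|\mathbb P(v^{1/2}T\le t)-\Phi(t)|\le C\Delta .\tag{S8}
$$
It suffices to take $|t|\le\Delta^{-1/2}$, because monotonicity and $\Phi(-\Delta^{-1/2})\le\Delta$ handle the other values.

Let $y=1+|t|$, and define
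$$
\bar\xi_w=\xi_w1(|\xi_w|\le1),\qquad\chi_w=\xi_w^21(|\xi_w|\le1/y),\qquad f_w=\bar\xi_w-\frac{t\chi_w}{2v},
$$
$$
F=\sum_w(f_w-Ef_w),\qquad D=\frac1v\sum_w(\chi_w-E\chi_w).
$$
We have $L=\|\bar\xi\|_3^3+\|\xi-\bar\xi\|_2^2$ and $\|\xi-\bar\xi\|_1\le L$. Since $ES=0$, we also have $|\sum_wE\bar\xi_w|\le L$. Pointwise,
$$
|f_w|\le2|\bar\xi_w|,\qquad y\chi_w^2\le\chi_w^{3/2}\le|\bar\xi_w|^3,\qquad0\le\bar\xi_w^2-\chi_w\le y|\bar\xi_w|^3 .\tag{S9}
$$

**Step 1: $F$ is close to Normal.** Apply (S1), and (S2) with $(p,p')=(\infty,1)$, to the decomposition $\xi=\bar\xi+(\xi-\bar\xi)$. This gives $|{\rm var}(\sum_w\bar\xi_w)-1|\le CL$. By (S2) with $(p,p')=(3,3/2)$ and (S9),
$$
\Big|{\rm cov}\Big(\sum_w\bar\xi_w,\sum_w\chi_w\Big)\Big|\le10L .
$$
By (S1) and (S9), ${\rm var}(\sum_w\chi_w)\le2L/y$. Together these give $|{\rm var}(F)-1|\le CyL\le C\Delta^{1/2}$, so ${\rm var}(F)\in[1/2,2]$. Lemma S1 and the mean value theorem now yield
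$$
|\mathbb P(F\le t)-\Phi(t)|\le CL+CyL\,|t|\,\phi(t/\sqrt2)\le CL .\tag{S10}
$$

**Step 2: a good event.** We have $\mathbb P(\max_w|\xi_w|>1)\le L$. The sum $\sum_w\bar\xi_w^2$ has mean within $L$ of $v$ and variance at most $2L$. Hence
$$
\mathbb P\big(\max_w|\xi_w|>1\ \text{ or }\ |Q/v-1|>1/10\big)\le CL .\tag{S11}
$$
Take $H$, $\Lambda$ and $\mathcal E_0$ from Lemma S7, and let
$$
H'=(H,\ y^{1/2}D),\qquad\Lambda'=\Lambda+\sum_w(|\bar\xi_w|^3+L/W).
$$
By (S9), the pair $(H',\Lambda')$ meets the requirements of Lemma S6 with $\theta\le C\Delta$. Let
$$
\mathcal E=\mathcal E_0\cap\big\{\max_w|\xi_w|\le1,\ \ |Q/v-1|\le1/10,\ \ \|H'\|^2+\Lambda'\le1/100\big\}.
$$
Then $\mathbb P(\mathcal E^c)\le C\Delta$.

**Step 3: two bounds on the remainder.** Work on $\mathcal E$, and let $\hat\sigma=(\tilde v/v)^{1/2}$. Since $F=S-\sum_wE\bar\xi_w-tD/2$,
$$
R:=(\tilde\tau-\tau-t\hat\sigma)-(F-t)=(\tilde\tau-\tau-S)+\sum_wE\bar\xi_w-t(\hat\sigma-1-D/2).
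$$
Lemma S7 gives $|\hat\sigma-(Q/v)^{1/2}|\le12\|H\|\Lambda^{1/2}$. Thus $|\hat\sigma-1|\le0.16$. Together with $|D|\le0.1$ and $L\le\Lambda'$, this gives
$$
|R|\le y/4 .\tag{S12}
$$
For a finer bound, (S9) gives $0\le Q-\sum_w\chi_w\le y\sum_w|\bar\xi_w|^3$ and $0\le v-\sum_wE\chi_w\le yL$. Hence $|Q/v-1-D|\le2y\Lambda'$, and
$$
|(Q/v)^{1/2}-(1+D)^{1/2}|\le3y\Lambda',\qquad|(1+D)^{1/2}-1-D/2|\le D^2/2 .
$$
Using $2y\|H\|\Lambda^{1/2}\le\|H\|^2+y^2\Lambda$, we obtain
$$
|R|\le2\|H\|^2+L+y\big(12\|H\|\Lambda^{1/2}+3y\Lambda'+D^2/2\big)\le C(\|H'\|^2+y^2\Lambda').\tag{S13}
$$

**Step 4: comparison.** On $\mathcal E$, the event $\{v^{1/2}T\le t\}$ equals $\{F-t+R\le0\}$. If exactly one of this event and $\{F\le t\}$ occurs, then $|F-t|\le|R|$. By (S12), this implies $y\le\frac43(1+|F|)$. By (S13), it then implies
$$
|F-t|\le C\{\|H'\|^2+(1+F^2)\Lambda'\}.
$$
Lemma S6, applied to $(C^{1/2}H',C\Lambda')$, bounds the probability of this event by $C\Delta$. Combining this with (S10) and $\mathbb P(\mathcal E^c)\le C\Delta$ proves (S8).

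For the first term of (3), let $F_0=\sum_w(\bar\xi_w-E\bar\xi_w)$. Step 1 and Lemma S1 show that its distribution function is uniformly within $CL$ of $\Phi$. Outside an event of probability $C\Delta$, we have $|\tilde\tau-\tau-F_0|\le2\|H\|^2+L$. Another application of Lemma S6 completes the proof. ∎

*Proof of Proposition 1.* (i) The block of $G$ for the treatment indicators is the identity under "wls" and has diagonal entries $p_a$ under "ag". The cross block with the covariates vanishes because $\sum_{ws}x_{ws}=0$. The entry of $\sum_wE(u_w)$ for $z=(ab)$ is $\bar Y(z)$ under "wls" and $p_a\bar Y(z)$ under "ag". Hence the treatment entries of $\beta$ are the $\bar Y(z)$, and $G^{-1}c$ is supported on the treatment indicators.

Substituting into $c^{\rm T}G^{-1}\psi_w$ and using $\alpha_w/(WM_{wb})=1/(Nq_{wb})$ gives the stated form of $\xi_w$. In both cases $\sum_{ws}e_{ws}(z)=0$, so $\sum_w\mu_w(a)=0$.

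(ii) Without covariates $\hat G$ is diagonal, which gives the two identities; these are in Zhao and Ding (2022, Proposition 2). Let $\iota_a$ be the coordinate vectors indexed by the levels of A. Let $\alpha_w^*=\alpha_w$ for "wls" and $\alpha_w^*=1$ for "ag". When $A_w=a$, put
$$
G_w=\frac{\alpha_w^*}{W_a}\iota_a\iota_a^{\rm T},\qquad u_w=\frac{\alpha_w}{W_a}\Big(\sum_bg_{ab}\hat Y_{wb}\Big)\iota_a,
$$
and take $c=\sum_a\iota_a$. This sums the original diagonal normal equations over $b$ with coefficients $g_{ab}$, up to a factor depending only on $a$. It therefore leaves $(\tilde\tau,\tau,\tilde v,\xi_w)$ unchanged. Now $G=I$ and $\psi_w=\xi_w\iota_{A_w}$. Hence $\eta_2^2=v$ and $\eta_1^2=\kappa=\sum_{w,a}p_a(\alpha_w^*/W_a)^2=\kappa_*$. ∎

*Proof of Corollary 1.* Apply Theorem 4.1 with Proposition 1(ii). The term $\kappa_*$ can be dropped because $\min(1,\kappa_*)\le(2\kappa_*v)^{1/2}/\sigma$. The bound on $L$ follows from (S3). ∎

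*Proof of Corollary 2.* Scale so that $v=1$. By Lemma S7 and the argument for (S11), outside an event of probability $C_t\bar\Delta$ the matrix $\hat G$ is invertible, $\tilde v\ge1/4$ and $|\tilde\tau-\tau-S|\le t/4$. Noncoverage then requires $|S|>t/4$. If $\sigma^2\le t^2\Phi(-t)/8$, Chebyshev's inequality bounds this probability by $2\Phi(-t)$.

Otherwise $\Delta\le C_t\bar\Delta$, and Theorem 4.1 gives $\mathbb P(|T|>t)\le2\Phi(-t/\sigma)+C_t\bar\Delta$. The Cauchy–Schwarz inequality gives $\kappa\ge\|I\|_F^2/W\ge1/W$. Hence $\sigma^2\le W/(W-1)\le1+2\kappa$, and $\Phi(-t/\sigma)\le\Phi(-t)+C_t\kappa$. ∎

*Proof of Proposition 2.* (i) We may assume $J\le\sqrt W$. By the standardization in Condition 2, all eigenvalues of $G$ are at least one. The fitting weights in whole-plot $w$ are at most $\epsilon^{-2}\alpha_w/(WM_w)$. For $k=2,3$ and numbers $a_{ws}\ge0$, Jensen's inequality gives
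$$
\sum_w\Big(\frac{\alpha_w}{WM_w}\sum_sa_{ws}\Big)^k\le\Big(\frac KW\Big)^{k-1}\frac1N\sum_{ws}a_{ws}^k .
$$
The regressor vector of sub-plot $ws$ has norm $d_{ws}=(1+\|x_{ws}\|^2)^{1/2}$, and its inner product with $G^{-1}c$ is $g_{Z_{ws}}$. Let $\bar e_{ws}=\max_z|e_{ws}(z)|$, a maximum over at most $\epsilon^{-2}$ treatments.

Taking $k=2$ and $a_{ws}=d_{ws}^2$, $d_{ws}$ and $d_{ws}\bar e_{ws}$ in turn gives $\kappa\le C_{\epsilon,K}J^2/W$ and $\eta_1^2,\eta_2^2\le C_{\epsilon,K}J/W$. Taking $k=3$ and $a_{ws}=\bar e_{ws}$ gives $\sum_wE|\xi_w|^3\le C_{\epsilon,K}W^{-2}$. Thus $\Delta\le C_{\epsilon,K}J/\sqrt W$.

(ii) Let $W_0=W_1$ and $M_{w0}=M_{w1}=2$. Covariates and potential outcomes are constant within each whole-plot. For each $j\le J$ and each sign, give $W/(4J)$ whole-plots the covariate vector $\pm\sqrt{2J}$ times the $j$th coordinate vector. Call these $W/2$ whole-plots *marked*, and give the others zero covariates. Let $Y_{ws}(1b)$ be the indicator that $w$ is marked, and let $Y_{ws}(0b)=0$.

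For the main effect of A, with $g_{1b}=-g_{0b}=1/2$, we have $\tau=1/2$, $\gamma_z=0$, $|e_{ws}(z)|\le1/2$ and $\sigma^2=1/\{4(W-1)\}$. Conditions 1 and 2 hold as claimed.

Among the whole-plots with $A_w=1$, let $X$ count the marked ones, let $n_j$ count those with nonzero $j$th covariate, and let $k_j$ be the sum of the signs of that covariate. When $\hat G$ is invertible, partialling out the orthogonal covariates gives
$$
\tilde\tau=\frac{X-D}{W/2-D},\qquad D=\sum_j\frac{k_j^2}{n_j}\ \ge\ D_0:=\frac{2J}W\sum_jk_j^2,
$$
with a positive denominator. Thus $X-W/4\le D_0/2$ implies $T\le0$. By our convention, this also holds when $T$ is undefined.

Suppose $|X-W/4|\le\sqrt W/16$. Given $X$, the marked whole-plots with $A_w=1$ form a simple random sample with sampling fraction in $[1/4,3/4]$. Lemmas S1 and S3 give $E(D_0\mid X)\ge3J/16$ and $E(D_0^2\mid X)\le CJ^2$. The Paley–Zygmund inequality then gives $\mathbb P(D_0\ge J/8\mid X)\ge C^{-1}$.

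The hypergeometric variable $X$ is symmetric about the integer $W/4$. By Stirling's formula, it puts mass at least $C^{-1}W^{-1/2}$ on each integer within $\sqrt W/16$ of $W/4$. Therefore
$$
\mathbb P(T\le0)\ge\frac12+\frac12\mathbb P\Big(X=\frac W4\Big)+\frac1C\,\mathbb P\Big(0<X-\frac W4\le\frac J{16}\Big)\ge\frac12+\frac{1+\lfloor J/16\rfloor}{C\sqrt W}.\qquad∎
$$

*Proof of Theorem 4.2.* Scale so that $\sigma=1$. By Lemma S7, both $\tilde\tau-\tau-S$ and $\tilde v^{1/2}-Q^{1/2}$ tend to zero in probability. Part (i) follows from Proposition 1 and Theorem 3.1.

For (ii), note that $1/2\le v=O(1)$, and that $W\to\infty$ because $\kappa\ge1/W$. Since $\sum_w\mu_w(a)=0$, we have $\xi_w=E\xi_w+\zeta_w(A_w)$ and
$$
{\rm var}(\xi_w)=\sum_ap_a\{\mu_w^\circ(a)^2+V_w(a)\}.
$$

Suppose that $\max_w{\rm var}(\xi_w)\to0$. By Condition 1, $\delta_1+\delta_2+\delta_3\to0$, which gives Normality. By (S3),
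$$
{\rm var}(\xi_w^2)\le8(E\xi_w)^2{\rm var}(\xi_w)+2E(\xi_w-E\xi_w)^4\le C_\epsilon E(\xi_w^2)\,{\rm var}(\xi_w).
$$
By (S1), ${\rm var}(Q)\le C_\epsilon v\max_w{\rm var}(\xi_w)\to0$. Since $EQ=v$, we get $\tilde v/v\to1$ in probability.

Conversely, suppose that both limits hold. Let $\xi_w'$ and $Q'$ be computed with the i.i.d. labels of Lemma S4. Then $E|Q-Q'|\le C_\epsilon W^{-1/2}v$, so $Q'-v\to0$ in probability.

Let $w$ maximize ${\rm var}(\xi_w)$. By the argument leading to (S5), any subsequence has a further subsequence along which $v$ converges, $\xi_w'\rightsquigarrow\mathcal N(m,\varsigma^2)$ for some $m$ and $\varsigma$, and ${\rm var}(\xi_w)\to\varsigma^2$. The variables $(\xi_w')^2$ and $Q'-(\xi_w')^2$ are independent and tight, and their sum converges to a constant. The limit of $(\xi_w')^2$ must therefore be degenerate. This forces $\varsigma=0$, so $\max_w{\rm var}(\xi_w)\to0$. ∎
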